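\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\alg}[1]{\textsf{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Worst-case estimates for the greedy\\ rectangular maximum volume algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm \alg{maxvol2}, which greedily extends a square submatrix of an $M\times r$ matrix to $n$ rows without repetitions, is analysed in the worst case. The starting volume is assumed to be within $c^rr^{r/2}$ of the maximum for a fixed $c$, as it is after \alg{maxvol}. The loss is the ratio of the maximum $n\times r$ volume to the volume found, raised to the power $2/r$.
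For $r\ge2$ and $n/(r\ln\ln 4r)\to\infty$, the worst-case loss is shown to lie asymptotically between $1.02$ and $9/8$.
For $n=\lceil(k+\theta)r\rceil$ with a fixed integer $k\ge1$, fixed $0\le\theta<1$ and $r\to\infty$, its exact order is $\lambda^{1-\theta}$, where $\lambda$ is the $k-1$ times iterated logarithm of $r$.
If also $k\ge2$ and $\theta>0$, the worst-case squared norm of a row of coefficients is $\lambda^{1/\theta+o(1)}$.
\end{abstract}

\noindent{\it Keywords:} Maximum volume principle; Greedy algorithms; Subset selection; D-optimal design

\section{Introduction}

This paper concerns the simplest way of finding a tall submatrix of large volume, which is to append rows one at a time. The volume of a submatrix $\hat A\in\C^{n\times r}$, $n\ge r$, of a matrix $A\in\C^{M\times r}$ of rank $r$ is
\[
 \cV(\hat A)=\sqrt{\det \hat A^*\hat A}.
\]
If $A_M$ is an $n\times r$ submatrix of maximum volume, we call
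\[
 \gamma(\hat A)=\bigl(\cV(A_M)/\cV(\hat A)\bigr)^{2/r}
\]
the \emph{loss} of $\hat A$. In experimental design, $1/\gamma$ is known as the D-efficiency. A second measure of quality is the largest squared 2-norm of a row of the coefficient matrix $A\hat A^+$ outside $\hat A$. It enters the error bounds for cross approximations \cite{MO}.

A submatrix of nonzero volume is \emph{dominant} if no exchange of a single row increases its volume. For such a submatrix the loss is at most $\frac{n+1}{n-r+1}$ \cite[Theorem~1]{Os}, and the squared norms of the coefficient rows are at most $\frac r{n-r+1}$ \cite[Theorem~4.2]{MO}. Dominant submatrices are found by the exchange algorithms \alg{maxvol} \cite{maxvol} and \alg{Dominant-C} \cite{Os}.

The algorithm \alg{maxvol2}, also called \alg{rect\_maxvol} \cite{MO}, makes no exchanges. It starts from a square submatrix and repeatedly appends the unselected row that increases the volume most. Osinsky \cite{Os} uses it for the fast construction of cross approximations and analyses it under the following assumption, in which $c\ge1$ is a fixed constant.

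\begin{definition}
A starting $r\times r$ submatrix is \emph{admissible} if its volume is at least $c^{-r}r^{-r/2}$ times the maximum volume of an $r\times r$ submatrix. Consider all matrices with $r$ columns and all runs of \alg{maxvol2} from an admissible start up to $n$ rows. We denote by $\Gamma(r,n)$ the supremum of the loss, and by $\Lambda(r,n)$ the supremum of the squared norms of the coefficient rows outside $\hat A$.
\end{definition}

The output of \alg{maxvol} with threshold $c$ is admissible by Hadamard's inequality. So is the output of $QR$ with pivoting, called \alg{pre-maxvol} in \cite{Os}; see \cite[Proposition~1]{OK}. In this notation, Proposition~2 of \cite{Os} reads
\begin{equation}\label{old}
 \Gamma(r,n)\le\max\left(e\,\frac nr,\;c^2r\right).
\end{equation}
We study how far each of the two terms can be lowered. The first governs long submatrices. Asymptotically it can be replaced by a constant close to one, but not by one.

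\begin{theorem}\label{long-thm}
Let $n\to\infty$, and let $r=r(n)\ge2$ satisfy $n/(r\ln\ln4r)\to\infty$. Then
\[
 1.02\le\liminf\Gamma(r,n)\le\limsup\Gamma(r,n)\le\frac98 .
\]
If $r$ is divisible by $3$ or tends to infinity, $1.02$ can be replaced by $1.03$. The lower bounds hold for real matrices and a start of maximum volume.
\end{theorem}

The second term governs the sizes $n=O(r)$ used in practice. Here we find the exact order. We write $\ln^{(0)}r=r$ and $\ln^{(j+1)}r=\ln\ln^{(j)}r$.

\begin{theorem}\label{short-thm}
Fix an integer $k\ge1$ and $0\le\theta<1$. Let $n=\lceil(k+\theta)r\rceil$, $\lambda=\ln^{(k-1)}r$ and $r\to\infty$. Then
\begin{enumerate}
\item $\Gamma(r,n)=\Theta(\lambda^{1-\theta})$;
\item if $k\ge2$ and $\theta>0$, then $\Lambda(r,n)=\lambda^{1/\theta+o(1)}$.
\end{enumerate}
The lower bounds hold for real matrices and a start which is dominant and is selected by \alg{pre-maxvol}.
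\end{theorem}

For the usual choice $n=2r$, the worst-case loss is thus $\Theta(\ln r)$, where (\ref{old}) gives $O(r)$. None of the lower bounds depends on how ties are broken.

The closest earlier result is due to Osinsky and Kozyrev \cite[Proposition~4]{OK}. They obtain $\gamma\le6$ for all $n\ge2r-1$ by greedy additions, after preparing $2r-1$ starting rows by exchanges. When a row may be selected repeatedly, greedy addition is Wynn's algorithm \cite{Wynn}, and its loss tends to one; quantitative estimates are given in \cite{MSTX}. Theorem~\ref{long-thm} shows that this fails without repetitions. The greedy choice of at most $r$ rows was studied in \cite{CM}.

Our upper bounds begin by writing a determinant as a product of greedy gains, as is done for reduced bases in \cite{DPW} and for pivoted factorizations in \cite{Gilles}. The example with large coefficients uses the growth mechanism of Kahan's triangular matrix \cite{Kahan} and the construction of frames from interlacing spectra \cite{CFMPS}.

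The rest of this section contains the notation and elementary properties of the algorithm. Theorem~\ref{long-thm} is proved in section~\ref{long-sec}, and Theorem~\ref{short-thm} in section~\ref{short-sec}. In section~\ref{app-sec}, the estimates are compared with those for dominant submatrices.

\subsection{Notations}

Rows of $A$ are written as $v^*$ with $v\in\C^r$. Equal rows with different indices count as different rows. The appended rows are $v_1^*,v_2^*,\dots$, and $G_0$ is the Gram matrix of the start. We put
\[
 G_t=G_{t-1}+v_tv_t^*,\qquad q_t(v)=v^*G_t^{-1}v,\qquad L_t=q_{t-1}(v_t),
\]
and call $L_t$ the \emph{gain} of step $t$. When the rows are exhausted, the sequence is continued by zero vectors. Gains and volume ratios are unchanged if $A$ is multiplied on the right by a nonsingular matrix. Hence any one of the matrices $G_t$ may be assumed to be the identity.

For Hermitian matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The Hartley matrix $H_b\in\R^{b\times b}$ has entries $b^{-1/2}\bigl(\cos\frac{2\pi ij}b+\sin\frac{2\pi ij}b\bigr)$. It is orthogonal, and the squares of its entries are at most $2/b$.

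\subsection{Properties of greedy sequences}

After $t$ steps, $q_t(v)$ is the squared norm of the coefficient row of $v^*$, and appending $v^*$ multiplies the squared volume by $1+q_t(v)$ \cite{MO}. Therefore the runs of \alg{maxvol2} through all the rows are exactly the sequences with
\begin{equation}\label{greedy}
 q_{t-1}(v_u)\le L_t\quad\text{for all }u\ge t .
\end{equation}
We call them \emph{greedy sequences}. Since $q_t(v)$ does not increase with $t$, neither does $L_t$. With $n$ rows selected, the largest squared norm of a remaining coefficient row is $L_{n-r+1}$.

For $s<u$, the inequality of arithmetic and geometric means for the eigenvalues of $G_s^{-1}G_u$ gives
\begin{equation}\label{amgm}
 (1+L_u)^{u-s}\le\prod_{t=s+1}^u(1+L_t)=\frac{\det G_u}{\det G_s}\le\left(1+\frac{(u-s)L_{s+1}}r\right)^r .
\end{equation}
For an admissible start, the Cauchy--Binet formula gives
\begin{equation}\label{cb}
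 \frac{\det G_T}{\det G_0}\le\binom{T+r}r c^{2r}r^r\le\bigl(ec^2(T+r)\bigr)^r .
\end{equation}
The next estimate follows by a standard argument, of the kind used to count exchanges in \cite{Os,OK}.

\begin{lemma}\label{apriori}
There is $C=C(c)$ such that, for an admissible start, $L_t\le32r/t$ whenever $t\ge Cr\ln\ln4r$.
\end{lemma}
\begin{proof}
By (\ref{amgm}) and (\ref{cb}), $1+L_r\le2ec^2r$. By (\ref{amgm}), $(1+L_{s+4r})^4\le1+4L_s$. If $L_s\ge3$, this implies $1+L_{s+4r}\le\sqrt{1+L_s}$. If $L_s\le3$, it implies $L_{s+4r}\le1$. Thus $L_{t_0}\le1$ for some $t_0=O(r\ln\ln4r)$.

Let $L_s\le x=2^{-j}\le1$ and $u=s+8r/x$. Then $(1+L_u)^{8/x}\le9$ by (\ref{amgm}), whereas $(1+x/2)^{8/x}\ge(3/2)^8>9$. Hence $L_u\le x/2$. It follows that $L_t\le2^{-j}$ for $t\ge t_0+8r(2^j-1)$. For $t\ge2t_0$, take the largest $j$ with $8r(2^j-1)\le t/2$. Then $L_t\le2^{-j}<32r/t$.
\end{proof}

\section{Long submatrices}\label{long-sec}

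\subsection{The limiting loss is at most $9/8$}

Let $T=n-r$, and fix $A_M$. Call a selected row \emph{redundant} if it does not belong to $A_M$. Let $m_t$ be the number of redundant rows after $t$ steps, including those of the start. Let $B_t$ be their Gram matrix, and put
\[
 y_t=\frac1r\tr(G_t^{-1}B_t)\in[0,1].
\]
The submatrix $A_M$ is obtained from $\hat A$ by replacing the redundant rows with $m_T$ unselected rows, each of which has $q_T(v)\le L_T$. Consequently,
\begin{equation}\label{trace}
 \gamma(\hat A)\le\frac1r\tr(G_T^{-1}A_M^*A_M)\le1+\frac{m_TL_T}r-y_T .
\end{equation}
The loss can therefore be large only if the share $y_t$ of the redundant rows becomes small while the gains stay large. The following lemma limits this: the rows that reduce the share also force the gains to fall.

\begin{lemma}\label{block}
For $0\le s<u\le T$, put
\[
 \nu=\frac1r\sum_{t=s+1}^u\ln(1+L_t),\qquad E=\frac{(u-s)L_{s+1}}r-\nu .
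\]
Then for every $\beta>0$
\begin{equation}\label{block-eq}
 y_u-y_s\ge\frac{(m_u-m_s)L_{s+1}}r+\frac\nu2-2(1+\beta)E-\frac{y_s+1/8}{2\beta}.
\end{equation}
Moreover, $|y_t-y_{t-1}|\le L_t/r$ for $1\le t\le T$.
\end{lemma}
\begin{proof}
Assume $G_s=I$, so that $0\preceq B_s\preceq I$. Write $G_u=e^N$ with $N\succeq0$. Then $\tr N=r\nu$, and $\tr(e^N-I)\le(u-s)L_{s+1}$ by (\ref{greedy}). Since $e^x-1-x\ge x^2/2$ for $x\ge0$,
\begin{equation}\label{n2}
 \tr N^2\le2rE .
\end{equation}

The numbers $L_{s+1}-q_u(v_t)$, $s<t\le u$, are nonnegative. Their sum is
\[
 (u-s)L_{s+1}-\tr(I-e^{-N})\le(u-s)L_{s+1}-\tr N+\tfrac12\tr N^2\le2rE .
\]
So the new redundant rows contribute at least $(m_u-m_s)L_{s+1}/r-2E$ to $y_u$. The old ones contribute
\[
 \frac1r\tr(e^{-N}B_s)\ge y_s-\frac1r\tr(NB_s).
\]
To bound the last trace, we use (\ref{n2}) and $B_s^2\preceq B_s$:
\[
 \tr(NB_s)+\frac{r\nu}2=\tr\bigl(N(B_s+\tfrac12I)\bigr)
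 \le\beta\tr N^2+\frac{\tr(B_s+\frac12I)^2}{4\beta}
 \le2\beta rE+\frac{r(2y_s+\frac14)}{4\beta}.
\]
Adding the two contributions gives (\ref{block-eq}).

Finally, assume instead that $G_{t-1}=I$. By the Sherman--Morrison formula,
\[
 r(y_t-y_{t-1})=\frac{(m_t-m_{t-1})L_t-v_t^*B_{t-1}v_t}{1+L_t},
\]
and both terms in the numerator lie in $[0,L_t]$.
\end{proof}

The dimension enters (\ref{block-eq}) only as a scale factor. This lets us pass to the limit even when $r$ grows.

\begin{proof}[Proof of the upper bound in Theorem~\ref{long-thm}]
Take a sequence of runs whose losses tend to $\limsup\Gamma(r,n)$. For each run, consider on $(0,1]$ the step function $\frac TrL_{\lceil xT\rceil}$ and the two piecewise linear functions with values $m_t/T$ and $y_t$ at $x=t/T$.

Fix $\delta>0$. For large $n$, Lemmas \ref{apriori} and \ref{block} show that on $[\delta,1]$ the first function is nonincreasing and at most $32/x$, and the other two are uniformly Lipschitz. By the theorems of Helly and Arzel\`a--Ascoli, along a subsequence they converge to functions $\ell$, $m$ and $y$ on $(0,1]$. The convergence is pointwise for $\ell$ and locally uniform for $m$ and $y$. The function $\ell$ is nonincreasing, $m$ and $y$ are locally Lipschitz, and
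\[
 0\le\ell(x)\le32/x,\qquad0\le m(x)\le x,\qquad0\le y(x)\le1 .
\]
Here we used $m_t\le r+t$ and $r/T\to0$. Put $g=m\ell-y$, so that $g\le32$. By (\ref{trace}), it suffices to prove $g(1)\le1/8$.

Let $x<1$ be a point where $\ell$, $m$ and $y$ are differentiable and $m(x)>0$. For small $\eta>0$, apply (\ref{block-eq}) with $s=\lceil xT\rceil-1$, $u=\lceil(x+\eta)T\rceil$ and $\beta=m(x)/\eta$. The gains in this range tend to zero uniformly, so by dominated convergence
\[
 \nu\to\int_x^{x+\eta}\ell(\xi)\,d\xi,\qquad
 E\to\int_x^{x+\eta}\bigl(\ell(x)-\ell(\xi)\bigr)d\xi .
\]
As $\eta\to0$, these limits are $\eta\ell(x)+o(\eta)$ and $-\eta^2\ell'(x)/2+o(\eta^2)$. Dividing the limit of (\ref{block-eq}) by $\eta$ and letting $\eta\to0$, we obtain at the point $x$
\[
 y'\ge m'\ell+\frac\ell2+m\ell'-\frac{y+1/8}{2m},
 \qquad\text{that is,}\qquad
 g'\le\frac{1/8-g}{2m}.
\]

Now let $\varphi(x)=\sqrt x\,\max(g(x)-1/8,\,0)$. Where $g>1/8$ we have $0<m\le x$, so at almost every such point
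\[
 \varphi'\le\sqrt x\left(g-\frac18\right)\left(\frac1{2x}-\frac1{2m}\right)\le0 .
\]
At interior points where $\varphi=0$, the derivative vanishes whenever it exists. Furthermore, for $x<x'$,
\[
 g(x')-g(x)\le\bigl(m(x')-m(x)\bigr)\ell(x')+|y(x')-y(x)| .
\]
Hence $\varphi(x)-C_\delta x$ is nonincreasing on $[\delta,1]$ for some constant $C_\delta$. It follows that $\varphi$ is differentiable almost everywhere and $\varphi(1)-\varphi(\delta)\le\int_\delta^1\varphi'\le0$. Since $\varphi(\delta)\le32\sqrt\delta$ and $\delta$ is arbitrary, $\varphi(1)=0$.
\end{proof}

\subsection{The loss does not tend to one}

In the example below, a few long rows cover some of the coordinates at the start. The algorithm then spends a sixth of its steps on rows that serve only the other coordinates. The long rows cannot be selected again, and this choice proves wasteful later.

\begin{proof}[Proof of the lower bound in Theorem~\ref{long-thm}]
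Put
\[
 r_1=\lceil r/3\rceil,\qquad r_2=r-r_1,\qquad a=\frac{6r_1}{6r_1-r_2},\qquad\mu=\left\lfloor\frac n{6r_1}\right\rfloor .
\]
Then $r_1\le r_2\le2r_1$ and $6/5\le a\le3/2$. Let $F$ consist of $r$ columns of a Sylvester--Hadamard matrix of order $w$, where $r\le w<2r$. Its entries are $\pm1$, and $F^TF=wI$. The matrix $A$ has three kinds of rows:
\begin{itemize}
\item \emph{long rows} $\sqrt n\,e_i^T$, one for each $i>r_1$;
\item \emph{short rows} $\sqrt{ar_1}\,e_i^T$, $\mu$ copies for each $i\le r_1$;
\item \emph{sign rows}, which form $n$ copies of $F$.
\end{itemize}
We start from the diagonal submatrix made of the long rows and one short row for each $i\le r_1$. The coefficient row of a sign row has squared norm $1/a+r_2/n$, which is less than one for large $n$. The other coefficient rows are coordinate vectors. By Hadamard's inequality, the start has maximum volume.

Suppose that no sign row has been selected yet, and that the least number of selected copies of a short row is $j<\mu$. Another copy of that row has gain $1/j$. Since $j<n/(6r_1)$, the gain of a sign row is at most
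\[
 \frac1{aj}+\frac{r_2}n<\frac1{aj}+\frac{r_2}{6r_1j}=\frac1j .
\]
So the algorithm takes all the short rows before any sign row. Thus $\hat A$ contains $(5/6+o(1))n$ sign rows. The diagonal entries of $\hat A^T\hat A$ are $(\frac{a+5}6+o(1))n$ for $i\le r_1$ and $(\frac{11}6+o(1))n$ for $i>r_1$. Their product bounds $\cV(\hat A)^2$ from above.

For comparison, take the long rows and $\lfloor(n-r)/w\rfloor$ copies of $F$. These are at most $n$ rows. Their Gram matrix is diagonal, with entries $(1-o(1))n$ for $i\le r_1$ and $(2-o(1))n$ for $i>r_1$. Using $a-1\le r_2/(4r_1)$, we get
\[
 \ln\gamma(\hat A)\ge\frac{r_2}r\ln\frac{12}{11}-\frac{r_1}r\ln\left(1+\frac{a-1}6\right)-o(1)
 \ge\frac{r_2}r\left(\ln\frac{12}{11}-\frac1{24}\right)-o(1).
\]
The expression in the last brackets exceeds $0.045$. We always have $r_2/r\ge1/2$, and $r_2/r\to2/3$ if $r$ is divisible by $3$ or tends to infinity. This gives both constants.
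\end{proof}

The same matrix shows that no other rule for appending rows removes the loss, unless the rule depends on the final size.

\begin{corollary}
For $r=3$, large $n$ and any ordering of the rows of the above matrix, either the first $\lfloor n/6\rfloor$ rows or the first $n$ rows have loss greater than $1.01$.
\end{corollary}
\begin{proof}
Here $a=3/2$. Let $xn$ be the number of short rows among the first $\lfloor n/6\rfloor$. By Hadamard's inequality, the squared volume of these first rows is at most $(\frac16+\frac x2)(\frac76-x)^2n^3$, which increases on $[0,\frac16]$. For $x\le\frac1{15}$ it is at most $0.242n^3$, while long and short rows alone give $(0.25-o(1))n^3$.

If $x>\frac1{15}$, the first $n$ rows contain $x'n$ short rows with $\frac1{15}<x'\le\frac16$. Their squared volume is at most $(1+\frac{x'}2)(2-x')^2n^3$. This decreases in $x'$, so it is less than $3.87n^3$, while $(4-o(1))n^3$ is attainable. Both ratios exceed $1.01^3$ for large $n$.
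\end{proof}

\section{Submatrices with $O(r)$ rows}\label{short-sec}

In this section, the constants in $O$, $\Omega$ and $\Theta$ may depend on $c$, $k$ and $\theta$.

\subsection{Every $r$ rows take one more logarithm}

For a greedy sequence of length $T\ge r$, put
\[
 f(x)=\ln(1+L_{\lceil x\rceil}),\qquad S(x)=\frac1r\int_x^\infty f(\xi)\,d\xi .
\]
Both functions are nonincreasing. For integer $t$ we have $e^{rS(t)}=\det G_T/\det G_t$, so $S(t)$ measures the volume still to be gained.

\begin{lemma}\label{main-lem}
For every integer $t\ge0$ and every $0<\vartheta<1$,
\begin{equation}\label{frac}
 S(t+\vartheta r)\le(1-\vartheta)S(t)+\ln\frac{eT}{(1-\vartheta)r}.
\end{equation}
In particular,
\begin{equation}\label{whole}
 e^{S(t+r)}\le e^2\,\frac Tr\,\bigl(2+S(t)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu_1(t)\ge\dots\ge\mu_r(t)$ be the eigenvalues of $G_T^{1/2}G_t^{-1}G_T^{1/2}$. By (\ref{greedy}),
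\[
 \sum_i\mu_i(t)=r+\sum_{u>t}q_t(v_u)\le T(1+L_{t+1}).
\]
The matrix $G_t^{-1}-G_{t+s}^{-1}$ has rank at most $s$. So for $0\le s<j\le r$, Weyl's inequality gives
\[
 \mu_j(t)\le\mu_{j-s}(t+s)\le\frac{T(1+L_{t+s+1})}{j-s}.
\]
Choose $s=\lceil\vartheta j\rceil-1$. Then $j-s>(1-\vartheta)j$ and $\ln(1+L_{t+s+1})=f(t+\vartheta j)$. We sum the logarithms over $j$, using $r!\ge(r/e)^r$ and the monotonicity of $f$:
\[
 rS(t)\le\sum_{j=1}^r\left(\ln\frac T{(1-\vartheta)j}+f(t+\vartheta j)\right)
 \le r\ln\frac{eT}{(1-\vartheta)r}+\frac r\vartheta\bigl(S(t)-S(t+\vartheta r)\bigr).
\]
The logarithm on the right is positive, so (\ref{frac}) follows. For (\ref{whole}), take $1-\vartheta=1/(2+S(t))$ and use $S(t+r)\le S(t+\vartheta r)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{short-thm}]
Keep only the rows of $\hat A$, the rows of $A_M$, and the row that would be appended next, if there is one. The start remains admissible and the steps already made remain greedy. Continue the run to the end, and pad it with zeros to the length $T=2n$. Then $\det G_T\ge\cV(A_M)^2$, so $\gamma(\hat A)\le e^{S(n-r)}$.

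By (\ref{cb}), $e^{S(0)}=O(r)$. Applying (\ref{whole}) $k-1$ times, we get $e^{S((k-1)r)}=O(\lambda)$. This proves the bound on $\Gamma$ for $\theta=0$. For $\theta>0$ we have $n-r\ge(k-1)r+\theta r$, so (\ref{frac}) gives $e^{S(n-r)}=O(\lambda^{1-\theta})$. Finally, by the monotonicity of the gains,
\[
 \theta\ln(1+L_{n-r+1})\le S((k-1)r).
\]
Hence $\Lambda(r,n)=O(\lambda^{1/\theta})$.
\end{proof}

\subsection{How to prolong a greedy sequence}

For the lower bounds we reverse (\ref{whole}). At the cost of one exponentiation of the first gain, a sequence in dimension $\rho$ can be turned into one whose ratio of length to dimension is greater by one.

\begin{definition}
A \emph{$(\sigma,h,K)$-sequence} is a greedy sequence of length $\sigma\rho$ in $\R^\rho$, with $G_0=I$ and $1\le\rho\le K$, all of whose gains lie in $[h,K]$, where $h>0$.
\end{definition}

By (\ref{greedy}), its vectors satisfy $\|v_t\|_2^2\le K$.

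We shall often take \emph{copies} of a sequence. If $w_1,\dots,w_b$ is an orthonormal basis of $\R^b$, the vectors $w_l\otimes v_t$, ordered first by $t$ and then by $l$, form a greedy sequence in which every gain is repeated $b$ times. Indeed, the copies lie in orthogonal subspaces, and at the step $(t,l)$ each of them has Gram matrix $G_{t-1}$ or $G_t$.

\begin{lemma}\label{lift}
If there is a $(\sigma,h,K)$-sequence, then there is a $(\sigma+1,h,e^{7K})$-sequence.
\end{lemma}
\begin{proof}
Let $b=\lceil4K\rceil\le5K$, and let $w_1,\dots,w_b$ be the columns of $H_b$. Put
\[
 d_j=b\,2^{b-j},\qquad D=\diag(1+d_1,\dots,1+d_b).
\]
The new sequence lies in $\R^b\otimes\R^\rho$. Its first part consists of the $b\rho$ vectors $\sqrt{d_j}\,e_j\otimes e_i$, ordered by $j$. Its second part consists of the vectors $(D^{1/2}w_l)\otimes v_t$, ordered by $t$.

Consider a step of the first part with index $j$. Its gain is $d_j$, and the remaining vectors of the first part have gains at most $d_j$. The current Gram matrix is at least $\diag(1+d_1,\dots,1+d_{j-1},1,\dots,1)\otimes I$. So a vector of the second part has gain at most
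\[
 \|v_t\|_2^2\Bigl(1+\sum_{i\ge j}d_i(w_l)_i^2\Bigr)
 \le K\Bigl(1+\frac2b\sum_{i\ge j}d_i\Bigr)<4K\,2^{b-j}\le d_j .
\]
Thus these steps are greedy. After them the Gram matrix is $D\otimes I$. Multiplication by $D^{-1/2}\otimes I$ turns it into the identity, and turns the second part into copies of the original sequence. Hence the whole sequence is greedy, and its last gain is at least $h$. Its first gain $b2^{b-1}\le4^{5K}$ and its dimension $b\rho\le5K^2$ are both at most $e^{7K}$.
\end{proof}

\begin{corollary}\label{iter}
Fix $j\ge0$ and let $r$ be sufficiently large. If there is a $(\sigma,h,(\ln^{(j)}r)^{1/4})$-sequence, then there is a $(\sigma+j,h,r^{1/4})$-sequence.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lift} $j$ times, using $\exp(7(\ln x)^{1/4})\le x^{1/4}$ for large $x$.
\end{proof}

\subsection{How to make the start dominant}

\begin{lemma}\label{embed}
Suppose that there is a $(\sigma,h,r^{1/4})$-sequence and $r>9$. Then there is a real matrix with $r$ columns and $r+T$ rows, where $\sigma(r-3\sqrt r)\le T\le\sigma r$, on which \alg{pre-maxvol} selects a dominant submatrix. From this start \alg{maxvol2} meets no ties, and all its $T$ gains are at least $h/2$.
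\end{lemma}
\begin{proof}
Put $K=r^{1/4}$ and $b=\lfloor2K\rfloor+1$. Take copies along the columns of $H_b$. The squares of the entries of the new vectors are at most $2K/b<1$, and the dimension is $b\rho\le3\sqrt r$. Next take $\lfloor r/(b\rho)\rfloor$ copies along the standard basis, and add zero coordinates. We obtain a greedy sequence $v_1,\dots,v_T$ in $\R^r$ of the required length, with all entries less than one in absolute value.

To remove ties, replace $v_t$ by $v_t'=e^{-\eta3^t/2}v_t$ with a small $\eta>0$. The new Gram matrices satisfy $e^{-\eta3^{t-1}}G_{t-1}\preceq G_{t-1}'\preceq G_{t-1}$. So for $u>t$
\[
 q_{t-1}'(v_u')\le e^{\eta(3^{t-1}-3^u)}L_t<e^{-\eta3^t}L_t\le q_{t-1}'(v_t'),
\]
and the gains stay above $h/2$ if $\eta$ is small enough.

Put these rows below the identity matrix, which is then dominant. Finally, multiply the matrix on the right by $\diag(1,\varepsilon,\dots,\varepsilon^{r-1})$. This affects neither dominance nor the gains. In every column, the entry of the upper block is strictly the largest in absolute value. Therefore, for small $\varepsilon>0$, \alg{pre-maxvol} selects the rows of the upper block one after another.
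\end{proof}

\begin{proof}[Proof of the lower bound in item 1 of Theorem~\ref{short-thm}]
Suppose that a matrix has $r+T\ge n$ rows and that all the gains are at least $h'$. By the Cauchy--Binet formula, some square submatrix has squared volume at least $\det G_T/\binom{r+T}r$. The same then holds for $A_M$. Since $\det G_T\ge(h')^{r+T-n}\cV(\hat A)^2$,
\begin{equation}\label{vol-low}
 \gamma(\hat A)\ge\frac r{e(r+T)}\,(h')^{(r+T-n)/r}.
\end{equation}

For $k=1$, put $\frac{\sqrt r}2H_r$ below the identity and scale the columns as in Lemma~\ref{embed}. Then $T=r$, and all the gains equal $r/4$ in any order. So (\ref{vol-low}) gives $\Omega(r^{1-\theta})$.

For $k\ge2$, let $h=\lambda/28$. The single number $\sqrt h$ is a $(1,h,h)$-sequence. Lemma~\ref{lift} turns it into a $(2,h,(\ln^{(k-2)}r)^{1/4})$-sequence, and Corollary~\ref{iter} into a $(k,h,r^{1/4})$-sequence. Lemma~\ref{embed} gives $h'=h/2$ and $T=kr-O(\sqrt r)$. The exponent in (\ref{vol-low}) is $1-\theta-O(r^{-1/2})$, so $\gamma(\hat A)=\Omega(\lambda^{1-\theta})$.
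\end{proof}

\subsection{How to make the coefficients large}

In the last example, about $r$ final steps have gains of order $\lambda$. To reach the exponent $1/\theta$, we must concentrate the same total increase of volume in about $\theta r$ steps and spread it evenly over them. We first do this for a triangular system of fixed size, using the converse of the interlacing theorem.

\begin{lemma}[{\cite[section~4.3]{HJ}}]\label{interlace}
Let a real symmetric matrix $B$ have eigenvalues $x_1\ge\dots\ge x_a$, and let $x_1'\ge x_1\ge x_2'\ge\dots\ge x_a'\ge x_a$. Then there is a real vector $z$ such that $B+zz^T$ has eigenvalues $x_1',\dots,x_a'$.
\end{lemma}

\begin{lemma}\label{tri}
For integers $1\le a\le p$ and real $\beta>1$, there is $U=[\,U_1\;\;U_2\,]\in\R^{p\times(p+a)}$ such that $U_1$ is unit upper triangular, $U_{il}^2\le\beta-1$ for $l>i$, and $X=U_1^{-1}U_2$ satisfies
\[
 X^TX=(\beta^{p/a}-1)I .
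\]
\end{lemma}
\begin{proof}
For $0\le i\le p$ and $1\le j\le a$, let $\tau_{ij}$ be the length of $[0,i]\cap[(j-1)p/a,\,jp/a]$. Then $\sum_j\tau_{ij}=i$, $\tau_{0j}=0$ and $\tau_{pj}=p/a$. Also $\tau_{ij}\le\tau_{i+1,j}$, and $\tau_{i+1,j}\le\tau_{i,j-1}$ for $j\ge2$ because $p/a\ge1$.

Put $z_{p+j}=e_j\in\R^a$. By Lemma~\ref{interlace}, we can choose $z_p,z_{p-1},\dots,z_1$ in turn so that
\[
 B_i=\sum_{l>p-i}z_lz_l^T
\]
has eigenvalues $\beta^{\tau_{i1}},\dots,\beta^{\tau_{ia}}$. Then $\det B_i=\beta^i$, whence $z_i^TB_{p-i}^{-1}z_i=\beta-1$ for $1\le i\le p$. This is the least squared norm of a vector of coefficients expressing $z_i$ through the $z_l$ with $l>i$. So there are numbers $U_{il}$ with
\[
 z_i+\sum_{l>i}U_{il}z_l=0,\qquad\sum_{l>i}U_{il}^2=\beta-1 .
\]
Set $U_{ii}=1$ and $U_{il}=0$ for $l<i$. If $Z$ has rows $z_1^T,\dots,z_p^T$, then $U_1Z+U_2=0$. Hence $X^TX=Z^TZ=B_p-I=(\beta^{p/a}-1)I$.
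\end{proof}

The entries of $U$ are too large for a greedy algorithm to respect its triangular order. We therefore spread each of them over $b$ different scales.

\begin{lemma}\label{gadget}
For integers $1\le a\le p$ there is $C=C(p)$ such that, for every integer $b\ge2$, there is a $\bigl(1+\frac ap,\;\frac12(b/16)^{p/a},\;e^{Cb}\bigr)$-sequence.
\end{lemma}
\begin{proof}
Take $U$ from Lemma~\ref{tri} with $\beta=1+b/16$, and put $\kappa=\|U_1^{-1}\|_2^2\|U\|_2^2$. For fixed $p$, the number $\kappa$ is bounded by a polynomial in $b$.

Let $N=b^p$. For $1\le l\le p+a$, let $Q_l\in\R^{N\times N}$ be the Kronecker product of $p$ factors whose $i$-th factor is $H_b$ for $i<l$ and $I_b$ otherwise. Let $\tilde U=[\,\tilde U_1\;\;\tilde U_2\,]$ be the $pN\times(p+a)N$ matrix with blocks $U_{il}Q_i^TQ_l$. It differs from $U\otimes I_N$ by block diagonal orthogonal factors, and its diagonal blocks are identities.

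Split the coordinates of the $i$-th block, $i\le p$, into $b$ groups according to the index in the $i$-th Kronecker factor. Number all the groups by $g=1,\dots,pb$, block after block, and group the columns of $\tilde U_1$ in the same way. For $i<l$, the $i$-th factor of $Q_i^TQ_l$ is $H_b$ and the other factors are orthogonal. This gives two properties.
\begin{itemize}
\item A column of $\tilde U_1$ is a coordinate vector on its own group and vanishes on all later groups.
\item On every group other than its own, a column of $\tilde U$ has squared norm at most $(\beta-1)\cdot2/b=1/8$. Columns of $\tilde U_2$ have no group of their own.
\end{itemize}
Multiply the rows of the group $g$ by $\sqrt{\omega_g}$, where $\omega_g=8\kappa\,2^{pb-g}$. Denote the result by $W=[\,W_1\;\;W_2\,]$, and run the greedy algorithm on its columns with $G_0=I$.

We claim that the groups of $W_1$ are selected in order. Suppose that the selected set $J$ consists of all the groups before $g$ and a proper subset of the group $g$. The selected columns $W_J$ span the coordinate subspace with indices $J$; let $P_J$ be the projector onto it. The gain of a column $w$ is
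\[
 w^T(I+W_JW_J^T)^{-1}w=\min_x\bigl(\|w-W_Jx\|_2^2+\|x\|_2^2\bigr).
\]
If $w$ comes from the column $\tilde u$ of $\tilde U$, the solution of $W_Jx=P_Jw$, padded with zeros, is $\tilde U_1^{-1}P_J\tilde u$. Its squared norm is at most $\kappa$. Hence the gain lies between $\|w-P_Jw\|_2^2$ and $\|w-P_Jw\|_2^2+\kappa$. For a remaining column of the group $g$, it is at least $\omega_g$. For any other remaining column, it is at most
\[
 \frac18\sum_{g'\ge g}\omega_{g'}+\frac{\omega_g}2+\kappa\le\frac78\,\omega_g .
\]
This proves the claim.

After $pN$ steps, the Gram matrix is $G=I+W_1W_1^T$. Since $\sigma_{\min}(W_1)^2\ge8\kappa/\|U_1^{-1}\|_2^2\ge1$, we have $G\preceq2W_1W_1^T$. The matrix $W_1^{-1}W_2$ differs from $X\otimes I_N$ by orthogonal factors, so
\[
 Y:=W_2^TG^{-1}W_2\succeq\tfrac12(\beta^{p/a}-1)I\succeq hI,\qquad h=\tfrac12(b/16)^{p/a}.
\]
Appending a set of columns of $W_2$ multiplies $\det G$ by the corresponding principal minor of $I+Y$. Thus, if the column $j$ of $W_2$ is selected last, its gain $L$ satisfies
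\[
 1+L=1/\bigl((I+Y)^{-1}\bigr)_{jj}\ge1+h .
\]
By monotonicity, all the gains are at least $h$. The first gain is at most $\omega_1\|U\|_2^2$, and the dimension is $pb^p$. Both are at most $e^{Cb}$ for a suitable $C(p)$.
\end{proof}

\begin{proof}[Proof of the lower bound in item 2 of Theorem~\ref{short-thm}]
Fix a fraction $a/p$ with $\theta<a/p\le1$. Apply Lemma~\ref{gadget} with $b=\lfloor\lambda/(4C)\rfloor$, so that $e^{Cb}\le(\ln^{(k-2)}r)^{1/4}$. By Corollary~\ref{iter} and Lemma~\ref{embed}, there is a matrix on which \alg{maxvol2} makes at least $(k-1+a/p)(r-3\sqrt r)$ steps with gains at least $\frac14(b/16)^{p/a}$. For large $r$, this number of steps exceeds $n-r$. Therefore
\[
 \liminf_{r\to\infty}\frac{\ln\Lambda(r,n)}{\ln\lambda}\ge\frac pa .
\]
It remains to let $a/p$ decrease to $\theta$.
\end{proof}

\section{Consequences for subset selection}\label{app-sec}

Let $A\in\C^{M\times r}$, $M>n$, have orthonormal columns, and let $B$ consist of its unselected rows. Then $\|\hat A^+\|_2^2=1+\|B\hat A^+\|_2^2$. So, from an admissible start, \alg{maxvol2} guarantees
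\[
 \|\hat A^+\|_2^2\le1+(M-n)\Lambda(r,n).
\]
This bound cannot be improved for any $M>n$. Given a run, replace the unselected rows by $M-n$ copies of the row that would be appended next, and orthonormalize the columns. The start stays admissible, the first $n-r$ steps stay greedy, and $\|B\hat A^+\|_2^2=(M-n)L_{n-r+1}$. Thus item 2 of Theorem~\ref{short-thm} also describes the worst-case norm of the pseudoinverse.

Table~\ref{tab} lists several cases, together with the bound on the loss of a dominant submatrix of the same size.

\begin{table}[ht]
\caption{Worst-case estimates for \alg{maxvol2} from an admissible start. In the first five rows $r\to\infty$. The last row refers to the limit of Theorem~\ref{long-thm}.}\label{tab}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
$n/r$ & Bound (\ref{old}) & $\Gamma(r,n)$ & $\Lambda(r,n)$ & Dominant\\
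\hline
$1.5$ & $O(r)$ & $\Theta(\sqrt r)$ & --- & $3$\\
$2$ & $O(r)$ & $\Theta(\ln r)$ & --- & $2$\\
$2.5$ & $O(r)$ & $\Theta(\sqrt{\ln r})$ & $(\ln r)^{2+o(1)}$ & $5/3$\\
$3$ & $O(r)$ & $\Theta(\ln\ln r)$ & --- & $3/2$\\
$3.25$ & $O(r)$ & $\Theta((\ln\ln r)^{3/4})$ & $(\ln\ln r)^{4+o(1)}$ & $13/9$\\
$\gg\ln\ln4r$ & $O(r+n/r)$ & from $1.02$ to $9/8$ & $O(r/n)$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

Greedy addition is much more accurate than the estimate (\ref{old}) suggests, but it does not match exchanges in either of the two regimes studied. When $n/r\ge2$ is fixed, its worst-case loss is a power of an iterated logarithm of $r$. Such a function is unbounded, although it grows very slowly. This is consistent with the experiments in \cite{Os}, where the approximation built by two runs of \alg{maxvol2} is only slightly worse than the one built by exchanges.

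When $n/(r\ln\ln4r)\to\infty$ and $r\ge2$, the D-efficiency is at least $8/9-o(1)$, and in the worst case it stays away from one. This condition cannot be weakened to $n/r\to\infty$, because $\Gamma(r,kr)\to\infty$ for every fixed $k$.

We have not determined the exact constant in Theorem~\ref{long-thm}, or the order of $\Lambda(r,n)$ when $n/r$ is an integer.

\end{document}
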